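# Random Feature Representation Boosting Attains the Minimax Rate at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature representation boosting (RFRBoost) grows a residual network from untrained features. Its known excess risk bound, which assumes a weak learning condition, decays more slowly than $T^{-1/3}$ in the depth and $n^{-1/13}$ in the sample size, and it accumulates the weak learning errors of all layers. For convex, Lipschitz and smooth losses, we show that a staged form of RFRBoost trains the same class of networks to excess risk $O(\epsilon+e^{-cT}+n^{-1/2})$, where $\epsilon$ is the largest weak learning error. Strong convexity is not needed, and the dependence on $n$ and $\epsilon$ is optimal. The result covers randomly sampled features, and for squared loss all three terms are squared. We also show that the original gradient-greedy rule, with a different learning rate and no sample splitting, attains $O(\epsilon)+\widetilde O(T^{-1}+n^{-1/2})$.

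## 1. Introduction

A random feature network samples its hidden weights and fits only a linear map, so training it is a convex problem. Zozoulenko, Cass and Gonon (2025) extended this idea to deep networks. Their method, RFRBoost, builds a representation by the recursion
$$\Phi_t=\Phi_{t-1}+\eta_tA_t\tanh(B_t\Phi_{t-1})$$
and predicts with a linear head $W_t^\top\Phi_t$. Each matrix $A_t$ is fitted by boosting.

Their main guarantee, Theorem 3.4, builds on Suggala et al. (2020). It assumes a $(\beta,\epsilon_t)$-weak learning condition, a fresh sample of size $\lfloor n/T\rfloor$ for each layer, and $\eta_t=ct^{-s}$ with $\frac{\beta+1}{\beta+2}<s<1$. For $0<a<\beta(1-s)$, it bounds the excess risk with probability $1-\delta$ by
$$2\sum_{t=1}^T\eta_t\epsilon_t+C\left(T^{-a}+\frac{T^{2-s}\big(1+\sqrt{\log(T/\delta)}\big)}{\sqrt{\lfloor n/T\rfloor}}\right).\tag{1}$$
Even when $\epsilon_t=0$, optimizing over $a$, $s$ and $T$ gives a rate slower than $n^{-\beta/(5\beta+8)}$, and hence slower than $n^{-1/13}$. When $\epsilon_t$ is a positive constant, the first term diverges. The analysis also lets the learner optimize $B_t$, whereas a random feature method samples it.

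The obstacle to fast convergence is that weak learning describes only the first-order effect of a step. Applied at the start of a step, it justifies a step no longer than the gradient. We apply it at the *end* of a step of constant length, fitted to stationarity. If this constant is small, every neuron changes little during the step. A neuron that correlates with the new gradient therefore had a close counterpart available during the fit. Together with convexity and a mild shrinkage, this reduces the excess risk by a constant factor.

### 1.1 Contributions

- **Exponential Convergence in Depth:** We introduce Staged RFRBoost and replace (1) by $C\big(\max_t\epsilon_t+e^{-cT}+\sqrt{\log(e/\delta)/n}\big)$, for the same residual blocks and heads (Theorem 3.2 and Corollary 3.3).
- **Sampled Features:** The hidden weights may be drawn independently of the data. With wide layers, every subproblem is convex. Dropping sample splitting costs one factor of $\log n$.
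- **Optimality and Fast Rates:** The terms in $n$, $\delta$ and $\epsilon$ are optimal up to constants (Theorem 3.5). For squared loss, which (1) does not cover, we obtain the rate $1/n$ (Corollary 3.4).
- **The Original Update Rule:** Gradient-greedy boosting on the full sample attains $n^{-1/2}$ up to logarithms, without knowing $\beta$ or the comparator (Theorem 3.7).

### 1.2 Related literature

**Classical Boosting:** For additive models, linear convergence is known for strongly convex losses (Grubb and Bagnell, 2011). It is also known for exponential and logistic losses on a fixed finite dictionary, under weak learnability or attainability (Telgarsky, 2012). For general smooth convex losses, momentum and regularized Newton steps give $O(T^{-2})$ (Lu et al., 2020; Zozoulenko et al., 2026). Chowdhary et al. (2026) study boosting with trust regions. Our shrinkage comes from relaxed greedy approximation (Jones, 1992) and its use with weak learners (Hazan and Singh, 2021). Theorem 3.7 uses the observation that rescaling the current model improves a greedy algorithm (Petrova, 2016).

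**Boosting for Neural Networks:** Huang et al. (2018) prove exponential decay of the training classification error under an AdaBoost-type condition. Nitanda and Suzuki (2018) give polynomial rates for functional gradient norms, together with margin bounds. Cheng et al. (2026) analyze the test risk when residual blocks are inserted into a trained network. To our knowledge, (1) and the bound of Suggala et al. (2020) are the best previous guarantees under the weak learning condition used here.

**Optimization and Complexity:** Repeatedly minimizing a convex function over balls of fixed radius converges linearly (Carmon et al., 2020; Gruntkowska et al., 2025). This is the mechanism behind our depth rate. We show that it survives weak learners, a dictionary that changes with the iterate, a non-convex parametrization and sampling error. Our Rademacher computation extends the peeling arguments of E et al. (2019) and Yun et al. (2019) to derivatives with respect to the parameters.

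## 2. Functional Gradient Boosting

Let $(X,Y)\sim\mu$, and suppose we observe $n$ independent copies. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of vector-valued $L_2(\mu_X)$. Hats denote empirical quantities.

### 2.1 Gradient Representation Boosting

The loss $l(\cdot,y):\mathbb R^d\to\mathbb R$ is convex, $L$-Lipschitz and $M$-smooth, and $\mathbb E|l(0,Y)|<\infty$. The initial representation $\Phi_0$ is a fixed map into $\mathbb R^D$ with $|\Phi_0|\le\rho_0$. Write $\mathcal R(F)=\mathbb E\,l(F(X),Y)$ and $\mathcal R(W,\Phi)=\mathcal R(W^\top\Phi)$. The heads and blocks are those of (1):
$$\mathcal W=\{W\in\mathbb R^{D\times d}:\text{ all $d$ singular values lie in }(\lambda_0,\lambda_1)\},$$
$$\mathcal G(\Phi)=\{A\tanh(B\Phi):A\in\mathbb R^{D\times p},\ B\in\mathbb R^{p\times D},\ \|A\|_{\rm op},\|B\|_{\rm op}<\lambda_1\}.$$

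At a state $(W,\Phi)$, put
$$u(x)=\mathbb E[\nabla_1l(W^\top\Phi(X),Y)\mid X=x],\qquad v=\nabla_2\mathcal R(W,\Phi)=Wu.$$
Convexity and the definition of $\mathcal W$ give, for every $F\in L_2^d$,
$$\mathcal R(W,\Phi)\le\mathcal R(F)+\langle v,\Phi\rangle-\langle u,F\rangle,\qquad\|u\|\le\|v\|/\lambda_0.\tag{2}$$

### 2.2 Weak Learning

**Definition 2.1** (Suggala et al., 2020, in the form of Zozoulenko et al., 2025, Definition 3.3). Let $S(\Phi)=\sup_{g\in\mathcal G(\Phi)}\|g\|$. A state satisfies the *$(\beta,\epsilon)$-weak learning condition* if some $g\in\mathcal G(\Phi)$ has
$$\langle g,-v\rangle\ge\beta S(\Phi)(\|v\|-\epsilon).$$
We say that the condition holds *at scale* $S>0$ if also $S(\Phi)\ge S$.

The statement of (1) does not mention convexity, boundedness of $\Phi_0$ or a positive scale. We make all three explicit. Without convexity, a suboptimal stationary point satisfies the condition. The Rademacher estimates behind (1) use a bounded representation. Finally, $|g|\le\lambda_1^2|\Phi|$, so the condition gives little descent when $\Phi$ is close to zero. For our algorithm the scale can be guaranteed by construction (Section 3.2).

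We work with single neurons. Let $m_{\Phi,v}(b)=|\mathbb E[v\tanh(b^\top\Phi)]|$, and let $\nu$ be a probability measure on $\{|b|<\lambda_1\}$. The *maximal edge* and the *average edge* are
$$\mathcal E^{\max}_\Phi(v)=\max_{|b|\le\lambda_1}m_{\Phi,v}(b),\qquad\mathcal E^\nu_\Phi(v)=\Big(\int m_{\Phi,v}^2\,d\nu\Big)^{1/2}.$$
Fix one of them, call it $\mathcal E$, and fix $\theta\in(0,1]$. The *defect* of a state is
$$\big(\|v\|-\mathcal E_\Phi(v)/\theta\big)_+ .$$
Decreasing $\theta$ cannot increase the defect.

The columns of $A$ and the rows of $B$ have norm less than $\lambda_1$, so $\langle g,-v\rangle\le p\lambda_1\mathcal E^{\max}_\Phi(v)$ for all $g\in\mathcal G(\Phi)$. Hence, for the maximal edge and any $\theta\le\beta S/(p\lambda_1)$,
$$(\beta,\epsilon)\text{-weak learning at scale }S\quad\Longrightarrow\quad\text{defect}\le\epsilon.\tag{3}$$

## 3. Staged Random Feature Representation Boosting

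We compete with all predictors of $L_2$ norm at most a given $\Lambda>0$. Set
$$\rho=\frac{8\Lambda}{\lambda_0\theta},\qquad\Gamma=\lambda_1\rho,\qquad\gamma=\frac\theta{32\Gamma},\qquad\eta=\frac{\gamma\rho}2=\frac\theta{64\lambda_1},\qquad\kappa=\frac{\sqrt\theta}{4\rho},$$
with $\theta$ small enough that $\rho\ge\rho_0$ and $\Gamma\ge1$.

Choose $r\in\{d,\dots,D\}$ and let $P$ be the projection onto the first $r$ coordinates. Only these coordinates are updated, and the heads lie in $\mathcal W_r=\{W\in\mathcal W:PW=W\}$. The choice $r=D$ imposes no restriction.

### 3.1 Random Feature Layer

A stage has hidden weights $b_1,\dots,b_N$ with $|b_j|<\lambda_1$, chosen independently of the data. Its trainable weights range over
$$\mathcal A=\Big\{A=(a_1,\dots,a_N)\in\mathbb R^{D\times N}:PA=A,\ \|A\|_1:=\sum_j|a_j|\le\eta\Big\}.$$
Given an input representation $\Psi$, the stage computes $Z_A=z_N$, where
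$$z_0=\Psi,\qquad z_j=z_{j-1}+a_j\tanh(b_j^\top z_{\pi(j)}).\tag{4}$$
There are two wirings. The *parallel* wiring $\pi(j)=0$ is one RFRBoost layer of width $N$. The *serial* wiring $\pi(j)=j-1$ consists of $N$ layers with one active neuron each, and so fits any width $p\ge1$.

We call the hidden weights *adequate* for $\Psi$ if
$$\max_jm_{\Psi,v}(b_j)\ge\mathcal E_\Psi(v)-\tfrac\theta{16}\|v\|\qquad\text{for all }v\in L_2^D.\tag{5}$$

**Lemma 3.1.** *Let $|\Psi|\le2\rho$.*

*(a) For the maximal edge, any $\gamma\lambda_1$-net of the ball of radius $\lambda_1$ is adequate, and such a net exists with $N\le(3/\gamma)^D$. Independent uniform samples from the ball form such a net with probability at least $1-\delta'$ if $N\ge(4/\gamma)^D\big(D\log(5/\gamma)+\log(1/\delta')\big)$.*

*(b) For the average edge, independent samples from $\nu$ are adequate with probability at least $1-\delta'$ if $N\ge(16/\theta)^4\big(1+\sqrt{2\log(1/\delta')}\big)^2$.*

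*Proof.* See Appendix A. ∎

### 3.2 Exact-Greedy Stages

**Algorithm 1 (Staged RFRBoost).** The inputs are a head $W_0\in\mathcal W_r$, a number of stages $K$ and a tolerance $\zeta\ge0$. Put $w_k=\gamma(1-\gamma)^{K-k}$, so that $\sum_kw_k\le1$. Take disjoint batches of sizes $n_k=\lfloor nw_k\rfloor$, with empirical risks $\widehat{\mathcal R}_k$. For $k=1,\dots,K$, carry out the following steps using batch $k$.

**Step 1:** Update the head. Choose any $W_k\in\mathcal W_r$ with $\widehat{\mathcal R}_k(W_k,\Phi_{k-1})\le\widehat{\mathcal R}_k(W_{k-1},\Phi_{k-1})$. Keeping $W_{k-1}$ is allowed.

**Step 2:** Shrink the representation with the fixed residual block
$$\Psi=\Phi_{k-1}-\frac\gamma\kappa\tanh(\kappa P\Phi_{k-1}).$$

**Step 3:** Generate hidden weights and let $J(A)=\widehat{\mathcal R}_k(W_k,Z_A)$. Find $A\in\mathcal A$ such that
$$\mathrm DJ(A)[A-A']\le\gamma\zeta\qquad\text{for all }A'\in\mathcal A,\tag{6}$$
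where $\mathrm DJ$ is the derivative of $J$. Set $\Phi_k=Z_A$.

Every local minimizer of $J$ on $\mathcal A$ satisfies (6) with $\zeta=0$. With parallel wiring, $J$ is convex and the network has $2K$ layers.

With serial wiring, Step 2 can be performed one coordinate at a time, and the network has $T=K(N+r)$ layers. Since $\kappa<\lambda_1$ and $\max(\eta,\gamma/\kappa)\le1/(8\lambda_1)$, each layer has the form $\Phi\mapsto\Phi+\lambda_1^{-2}g$ with $g\in\mathcal G(\Phi)$. This is the architecture of (1) with a constant learning rate.

In both cases $(I-P)\Phi_k=(I-P)\Phi_0$. If this function is nonzero in $L_2$, then $S(\Phi_k)$ is bounded below by a positive constant.

### 3.3 Theoretical Guarantees

Our main result is stated in terms of the defects that actually occur, which may be random.

**Theorem 3.2.** *Run Algorithm 1 with either wiring, and suppose $nw_1\ge1$. Let $\epsilon_k$ be the defect of $(W_k,\Phi_k)$, and let $\bar\epsilon=\sum_kw_k\epsilon_k\le\max_k\epsilon_k$. With probability at least $1-\delta$, if the hidden weights of every stage are adequate, then every $F^*$ with $\|F^*\|\le\Lambda$ satisfies*
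$$\begin{aligned}\mathcal R(W_K,\Phi_K)+\frac{2\gamma\Lambda}{\lambda_0}\|\nabla_2\mathcal R(W_K,\Phi_K)\|\le{}&\mathcal R(F^*)+\frac{4\Lambda}{\lambda_0}\bar\epsilon+2L\Gamma e^{-\gamma K}+\zeta\\&+C_0\frac{d(L+M)\Gamma}{\gamma^{3/2}}\sqrt{\frac{\log(1/(\gamma\delta))}n},\end{aligned}\tag{7}$$
*where $C_0$ is an absolute constant.*

*If every stage instead uses all $n$ observations, then (7) holds for every $K$ with its last term replaced by $C\big(K+\sqrt{\log(1/\delta)}\big)/\sqrt n$, where $C$ is independent of $K$, $n$ and $\delta$.*

*In both cases, the bounds $L$ and $M$ are needed only on the ball of radius $\Gamma$.*

*Proof.* See Appendix B. ∎

For a given $\theta$, the bound (7) does not involve $D$ or $N$. Combining it with (3) and the fixed net of Lemma 3.1(a) gives the replacement for (1).

**Corollary 3.3.** *Use serial wiring, a fixed net, $\zeta=0$ and $\theta\le\beta S/(p\lambda_1)$, with $nw_1\ge1$. Suppose that $(W_k,\Phi_k)$ satisfies the $(\beta,\epsilon_k)$-weak learning condition at scale $S$ for each $k\ge1$. With probability at least $1-\delta$, the resulting network of depth $T=K(N+r)$ satisfies*
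$$\mathcal R(W_K,\Phi_K)\le\mathcal R(W^*,\Phi^*)+\frac{4\Lambda}{\lambda_0}\max_k\epsilon_k+C\left(e^{-cT}+\sqrt{\frac{\log(e/\delta)}n}\right)$$
*whenever $\|W^{*\top}\Phi^*\|\le\Lambda$. Here $c=\gamma/(N+r)$ and $C$ are independent of $T$, $n$ and $\delta$.*

For $n\ge\gamma^{-3}$ we may take $K=\lceil\log n/(2\gamma)\rceil$. This gives the rate $n^{-1/2}$ at depth $O(\log n)$. For freshly sampled weights, Lemma 3.1 adds at most $K\delta'$ to the failure probability.

The gradient term in (7) gives a faster rate in regression.

**Corollary 3.4.** *Let $l(z,y)=\frac12|z-y|^2$, $|Y|\le\Lambda$ and $F^*=\mathbb E[Y\mid X]$. Whenever (7) holds, with $L=2\Gamma$ and $M=1$, we have*
$$\mathcal R(W_K,\Phi_K)-\mathcal R(F^*)\le C\left(\bar\epsilon^{\,2}+e^{-2\gamma K}+\zeta^2+\frac{\log(e/\delta)}n\right).$$

*Proof.* Here $u=W_K^\top\Phi_K-F^*$, and the excess risk equals $\frac12\|u\|^2\ge0$. By (2), the error terms of (7) therefore bound $2\gamma\Lambda\|u\|$. Squaring gives the claim. ∎

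For general convex losses, the terms in $n$, $\delta$ and $\epsilon$ cannot be improved.

**Theorem 3.5.** *Let $d=1$, $D=2$, $\Phi_0\equiv(0,1)$ and $\beta<1$, and let $l$ be the Huber loss. Measure excess risk against $\inf_{\|F\|\le\Lambda}\mathcal R(F)$.*

*(a) For $n\ge1$ and $\delta\le1/8$, there are two distributions under which every network state with $\Phi\ne0$ satisfies the $(\beta,0)$-weak learning condition. Under one of them, any given estimator has, with probability at least $\delta$, excess risk at least*
$$\Lambda\min\Big\{\tfrac12,\sqrt{\log(1/(4\delta))/(3n)}\Big\}.$$

*(b) For $\epsilon\le\lambda_1$, there is a distribution under which every network state with $\Phi\neq0$ satisfies the $(\beta,\epsilon)$-weak learning condition, and every network has excess risk at least $\Lambda\epsilon/\lambda_1$.*

*Proof.* See Appendix C. ∎

As in (1), weak learning is a condition on the states visited by the algorithm being analyzed. In the following cases it can be verified for every possible run.

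**Proposition 3.6.** *Suppose that the last $D-r$ coordinates of $\Phi_0(x)$ are $(x,1)$, and use the maximal edge. Consider all states with $W\in\mathcal W_r$ and $(I-P)\Phi=(I-P)\Phi_0$.*

*(a) If $X$ takes finitely many values, then for some $\theta>0$ all these states have defect zero.*

*(b) For the logistic loss with $Y\in\{\pm1\}$, any $\mu$ and any $\epsilon>0$, there is $\theta>0$ for which all these states have defect at most $\epsilon$.*

*Proof.* See Appendix A. ∎

### 3.4 The Gradient-Greedy Case

Part of the improvement needs neither stages nor shrinkage. The gradient-greedy rule chooses $g_t$ in the closure of $\mathcal G(\Phi_{t-1})$ to minimize
$$\langle g,\nabla_2\widehat{\mathcal R}(W_{t-1},\Phi_{t-1})\rangle_{\widehat\mu},$$
and sets $\Phi_t=\Phi_{t-1}+\eta_tg_t$. Each head $W_t$, including $W_0$, minimizes $\widehat{\mathcal R}(\cdot,\Phi_t)$ over $\mathcal W$. As in (1), the rule presupposes that these minimizers exist. We run it on the full sample.

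**Theorem 3.7.** *Let $\eta_t=c\log(et)/t$ with any $c>0$. Suppose that $(W_{t-1},\Phi_{t-1})$ satisfies the $(\beta,\epsilon_t)$-weak learning condition at scale $S$ for each $t$. For every $F^*\in L_2^d$ and $T\ge2$, with probability at least $1-\delta$,*
$$\mathcal R(W_T,\Phi_T)\le\mathcal R(F^*)+\frac{2\|F^*\|}{\lambda_0T}\sum_{t=1}^T\epsilon_t+C\left(\frac{\log^2T}T+(\log T)^{2D+5}\sqrt{\frac{\log(e/\delta)}n}\right),$$
*where $C$ is independent of $T$, $n$ and $\delta$.*

*Proof.* See Appendix D. ∎

### 3.5 Time Complexity

Condition (6) does not require global optimization, even with serial wiring.

**Proposition 3.8.** *For $\zeta>0$, the Frank–Wolfe method started at $A=0$ reaches (6) within $32(L+M)^2\Gamma^2/\zeta^2$ steps. Each step activates at most one neuron.*

*Proof.* See Appendix E. ∎

One step costs $O(n_kD(N+d))$ operations and $n_k$ gradients of the loss. Inactive neurons may be deleted. Taking $K$ of order $\gamma^{-1}\log(1/\zeta)$, the pruned serial network of depth at most $T$ has optimization error $O(\sqrt{\log T/T})$, with a constant independent of $N$. This improves on the term $T^{-a}$ in (1) even when $N$ is very large.

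## 4. Conclusion

Under weak learning, staged representation boosting converges exponentially in depth and attains the minimax statistical rate, using features chosen independently of the data. Algorithm 1 needs $\Lambda$ and $\theta$ as inputs. Under the maximal edge, our bound on the number of candidate features is exponential in $D$, and the constant $c$ in Corollary 3.3 is correspondingly small. The average edge removes this dependence at the price of a stronger hypothesis. We leave open whether the exponential rate is optimal, and whether it holds without shrinkage.

## Appendix A. Random Features and the Edge

**Proof of Lemma 3.1.** (a) If $|b-b_j|\le\gamma\lambda_1$, then
$$|m_{\Psi,v}(b)-m_{\Psi,v}(b_j)|\le2\rho\gamma\lambda_1\|v\|=\theta\|v\|/16.$$
This proves adequacy, and the size of the net is the usual volume bound.

For random weights, fix a $(\gamma\lambda_1/2)$-net with at most $(5/\gamma)^D$ points. Contract the ball towards a net point by the factor $\gamma/4$. The image lies inside the ball and within distance $\gamma\lambda_1/2$ of that point, and its relative volume is $(\gamma/4)^D$. The probability that some image contains no sample is at most $(5/\gamma)^D\exp(-N(\gamma/4)^D)\le\delta'$.

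(b) Put $\phi_b=\tanh(b^\top\Psi)$. The operators $\phi_b\otimes\phi_b$ on $L_2(\mu_X)$ have Hilbert–Schmidt norm at most $1$. The Hilbert–Schmidt distance between their sample mean and their expectation has mean at most $N^{-1/2}$ and bounded differences $2/N$. By McDiarmid's inequality, it is at most $(\theta/16)^2$ with probability at least $1-\delta'$. Applying this to each coordinate of $v$ and summing gives
$$\max_jm_{\Psi,v}(b_j)^2\ge\frac1N\sum_jm_{\Psi,v}(b_j)^2\ge\mathcal E^\nu_\Psi(v)^2-(\theta/16)^2\|v\|^2,$$
which implies (5). ∎

**Proof of Proposition 3.6.** The input $X$ is bounded because $\Phi_0$ is. The functions $\tanh(b^\top(x,1))$ with $|b|\le\lambda_1$ are available as neurons at every state under consideration.

Their span is dense in $L_2(\mu_X)$. Indeed, suppose $h$ is orthogonal to them. The real-analytic function $b\mapsto\mathbb E[h\tanh(b^\top(X,1))]$ vanishes on a ball, and hence everywhere. Since tanh networks with unrestricted weights are dense in $L_2(\mu_X)$ (Hornik, 1991), $h=0$.

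(a) The maximal edge restricted to these neurons is a norm on the finite-dimensional space $L_2^D(\mu_X)$. It therefore dominates $\theta\|\cdot\|$ for some $\theta>0$.

(b) For $l(z,y)=\log(1+e^{-yz})$ we have
$$v=\tfrac12W\big(\tanh(W^\top\Phi/2)-\mathbb E[Y\mid X]\big).$$
The first term is a single neuron, and the conditional mean does not depend on the state. Thus $v$ lies within $\epsilon/2$ of a sum $\sum_ja_j\tanh(b_j^\top\Phi)$ with $|b_j|\le\lambda_1$ and $\sum_j|a_j|\le V$, where $V$ does not depend on the state. Taking the inner product with $v$ gives
$$\|v\|^2\le V\mathcal E^{\max}_\Phi(v)+\epsilon\|v\|/2.$$
So either $\|v\|\le\epsilon$ or $\mathcal E^{\max}_\Phi(v)\ge\epsilon\|v\|/(2V)$. Any $\theta\le\epsilon/(2V)$ suffices. ∎

## Appendix B. Excess Risk Bound

### B.1 Preliminaries

On a sample of size $m$, let $\mathfrak R(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(x_i,y_i)$, where the $\sigma_i$ are independent signs. Taking convex hulls preserves $\mathfrak R$. Composing with a scalar $\alpha$-Lipschitz function multiplies it by at most $\alpha$.

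We use two standard deviation bounds (Wainwright, 2019, Chapters 4 and 5). Let $\mathcal F$ be bounded by $U$. If $\mathcal F=-\mathcal F$ and $\mathfrak R(\mathcal F)\le R$ on every sample, then with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}|\widehat{\mathbb E}f-\mathbb Ef|\le2R+U\sqrt{2\log(1/\delta)/m}.\tag{8}$$
If $\mathcal N(\varepsilon)$ is the covering number of $\mathcal F$ in the supremum norm, then with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}|\widehat{\mathbb E}f-\mathbb Ef|\le\frac C{\sqrt m}\Big(\int_0^U\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+U\sqrt{\log(e/\delta)}\Big).\tag{9}$$

Maurer (2016) proved that if real functions $\psi_i$ and vector-valued functions $\phi_i$ on an index set satisfy $|\psi_i(s)-\psi_i(s')|\le|\phi_i(s)-\phi_i(s')|$, then
$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,j}\sigma_{ij}\phi_i(s)_j.$$
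Suppose that $\psi(q,q',y)$ is $\alpha$-Lipschitz in $q\in\mathbb R^\ell$ and $\alpha'$-Lipschitz in $q'\in\mathbb R^\ell$. Let the coordinates of $q$ and $q'$ be functions in classes $\mathcal F$ and $\mathcal F'$. Maurer's inequality with $\phi=\sqrt2(\alpha q,\alpha'q')$ bounds the complexity of the composed class by
$$2\ell\big(\alpha\mathfrak R(\mathcal F)+\alpha'\mathfrak R(\mathcal F')\big).\tag{10}$$

### B.2 One Stage

Let $f=(\tanh(b_j^\top\Psi))_{j\le N}$. The derivative of (4) in a direction $\dot A=(\dot a_j)$ satisfies $\dot z_0=0$ and
$$\dot z_j=\dot z_{j-1}+\dot a_j\tanh(b_j^\top z_{\pi(j)})+a_j\tanh'(b_j^\top z_{\pi(j)})\,b_j^\top\dot z_{\pi(j)}.\tag{11}$$

**Lemma B.1.** *In every stage, for all $A\in\mathcal A$ and all $j$, we have pointwise $|Pz_j|\le\rho$, $|z_j|\le2\rho$, $|z_j-\Psi|\le\eta$ and $|\dot z_j|\le2\|\dot A\|_1$. Moreover,*
$$|\Psi-(I-\gamma P)\Phi_{k-1}|\le\frac{\eta\theta}{24},\qquad|Z_A-\Psi-Af|\le\frac{\eta\theta}{64},\qquad|\dot z_N-\dot Af|\le\frac{3\theta}{64}\|\dot A\|_1.\tag{12}$$

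*Proof.* Assume inductively that $|P\Phi_{k-1}|\le\rho$. Since $|t-\tanh t|\le|t|^3/3$, the first error in (12) is at most $\gamma\kappa^2\rho^3/3=\eta\theta/24$. As $\gamma\rho=2\eta$, it follows that $|P\Psi|\le\rho-\eta$.

The bound $|z_j-\Psi|\le\eta$ is immediate from (4). Hence $|Pz_j|\le\rho$, which closes the induction. The other coordinates equal those of $\Phi_0$, so $|z_j|\le2\rho$.

Next, $|\tanh(b_j^\top z_{\pi(j)})-f_j|\le\lambda_1\eta=\theta/64$, which gives the second estimate in (12). By (11),
$$\max_j|\dot z_j|\le\|\dot A\|_1+\lambda_1\eta\max_j|\dot z_j|,$$
so $|\dot z_j|\le2\|\dot A\|_1$. Using (11) again, $|\dot z_N-\dot Af|\le\lambda_1\eta\|\dot A\|_1+2\lambda_1\eta\|\dot A\|_1$. ∎

In particular, for $W\in\mathcal W_r$ all predictions $W^\top z_j$ and $W^\top\Phi_{k-1}$ lie in the ball of radius $\Gamma$.

Let $\xi_k$ and $\xi_k'$ be the largest deviations between the mean on batch $k$ and the population mean over the symmetric classes
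$$\mathcal F_k=\{\nabla_1l(W^\top z_N,y)^\top W^\top\dot z_N:\ W\in\mathcal W_r,\ A\in\mathcal A,\ \|\dot A\|_1\le1\},$$
$$\mathcal F'_k=\{l(W^\top\Phi_{k-1},y)-l(W'^\top\Phi_{k-1},y):\ W,W'\in\mathcal W_r\},$$
respectively. Put $\chi_k=\rho\xi_k+\xi'_k/\gamma$ and $H=\Lambda/\lambda_0$.

**Lemma B.2.** *Let $\|F^*\|\le\Lambda$ with $\mathcal R(F^*)<\infty$, and let $\Delta_k=\mathcal R(W_k,\Phi_k)-\mathcal R(F^*)$. If the hidden weights of stage $k$ are adequate, then $v=\nabla_2\mathcal R(W_k,\Phi_k)$ satisfies*
$$\Delta_k+2\gamma H\|v\|\le(1-\gamma)\Delta_{k-1}+\gamma(4H\epsilon_k+\zeta+\chi_k).$$

*Proof.* Let $A$ be the output of Step 3. For $A'\in\mathcal A$, take $\dot A=A-A'$, so that $\|\dot A\|_1\le2\eta$. The population counterpart of $\mathrm DJ(A)[\dot A]$ is $\langle v,\dot z_N\rangle$. Thus (6) gives $\langle v,\dot z_N\rangle\le\gamma\zeta+2\eta\xi_k$. By the last two estimates in (12),
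$$\langle v,\Phi_k-\Psi\rangle\le\langle v,A'f\rangle+\gamma\zeta+2\eta\xi_k+\tfrac7{64}\eta\theta\|v\|.$$

Because $Pv=v$, the minimum of $\langle v,A'f\rangle$ over $\mathcal A$ equals $-\eta\max_jm_{\Psi,v}(b_j)$. Since $|\Phi_k-\Psi|\le\eta$, the functions $m_{\Psi,v}$ and $m_{\Phi_k,v}$ differ by at most $\theta\|v\|/64$ on the ball of radius $\lambda_1$. The same is then true of either edge. Adequacy and the definition of the defect give
$$\max_jm_{\Psi,v}(b_j)\ge\theta(\|v\|-\epsilon_k)-\big(\tfrac1{16}+\tfrac1{64}\big)\theta\|v\|.$$

Now add the first estimate in (12), again using $Pv=v$. We have $\frac7{64}+\frac1{16}+\frac1{64}+\frac1{24}<\frac14$, $\eta\theta=4\gamma H$ and $2\eta=\gamma\rho$. Therefore
$$\langle v,\Phi_k-(1-\gamma)\Phi_{k-1}\rangle\le\gamma\big(\zeta+\rho\xi_k+4H\epsilon_k-3H\|v\|\big).\tag{13}$$

Apply (2) at $(W_k,\Phi_k)$ with $F=W_k^\top\Phi_{k-1}$ and with $F=F^*$. Averaging with weights $1-\gamma$ and $\gamma$ gives
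$$\mathcal R(W_k,\Phi_k)\le(1-\gamma)\mathcal R(W_k,\Phi_{k-1})+\gamma\mathcal R(F^*)+\langle v,\Phi_k-(1-\gamma)\Phi_{k-1}\rangle+\gamma H\|v\|.$$
By Step 1, $\mathcal R(W_k,\Phi_{k-1})\le\mathcal R(W_{k-1},\Phi_{k-1})+\xi_k'$. Inserting this and (13) proves the lemma. ∎

### B.3 Rademacher Computations

**Lemma B.3.** *Condition on the hidden weights and on the earlier batches. With probability at least $1-\delta$,*
$$\chi_k\le C\,\frac{d(L+M)\Gamma}\gamma\sqrt{\frac{\log(e/\delta)}{n_k}},$$
*where $C$ is an absolute constant.*

*Proof.* Write $m=n_k$. Let $\mathcal Z$ and $\mathcal V$ consist of the functions $\omega^\top z_j$ and $\omega^\top\dot z_j$, respectively, where $|\omega|\le1$, $0\le j\le N$, $A\in\mathcal A$ and $\|\dot A\|_1\le1$. Define
$$\mathcal T=\{\tanh(\lambda_1h):h\in\mathcal Z\},\qquad\mathcal U=\{\tanh'(\lambda_1h)\,h':h\in\mathcal Z,\ h'\in\mathcal V\}.$$
All four classes are bounded and symmetric.

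By (4), $\mathcal Z\subset\{\omega^\top\Psi:|\omega|\le1\}+\eta\operatorname{conv}\mathcal T$. Hence
$$\mathfrak R(\mathcal Z)\le2\rho/\sqrt m+\lambda_1\eta\,\mathfrak R(\mathcal Z).$$
Since $\lambda_1\eta\le1/64$, we obtain $\mathfrak R(\mathcal T)\le\lambda_1\mathfrak R(\mathcal Z)\le4\Gamma/\sqrt m$.

Functions in $\mathcal V$ are bounded by $2$, and $|\tanh'|,|\tanh''|\le1$. Thus (10) gives $\mathfrak R(\mathcal U)\le16\Gamma/\sqrt m+2\mathfrak R(\mathcal V)$. By (11), $\mathcal V\subset\operatorname{conv}\mathcal T+\lambda_1\eta\operatorname{conv}\mathcal U$. Therefore
$$\mathfrak R(\mathcal V)\le\frac{4\Gamma}{\sqrt m}+\frac1{64}\Big(\frac{16\Gamma}{\sqrt m}+2\mathfrak R(\mathcal V)\Big),$$
and so $\mathfrak R(\mathcal V)\le5\Gamma/\sqrt m$.

The coordinates of $q=W^\top z_N$ lie in $\lambda_1\mathcal Z$, and those of $q'=W^\top\dot z_N$ lie in $\lambda_1\mathcal V$. On $\{|q|\le\Gamma,\ |q'|\le2\lambda_1\}$, the function $\nabla_1l(q,y)^\top q'$ has Lipschitz constants $2\lambda_1M$ in $q$ and $L$ in $q'$. By (10),
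$$\mathfrak R(\mathcal F_k)\le d\lambda_1\Gamma(16M+10L)/\sqrt m.$$
The coordinates of $W^\top\Phi_{k-1}$ lie in a linear class of complexity at most $\Gamma/\sqrt m$, so (10) also gives $\mathfrak R(\mathcal F_k')\le4dL\Gamma/\sqrt m$.

The classes $\mathcal F_k$ and $\mathcal F_k'$ are bounded by $2L\lambda_1$ and $2L\Gamma$. Apply (8) to each with confidence parameter $\delta/2$, and use $1\le\Gamma\le1/\gamma$. ∎

### B.4 Proof of Theorem 3.2

We may assume $\mathcal R(F^*)<\infty$. By (2), $\Delta_0\le L(\Gamma+\Lambda)\le2L\Gamma$. Iterate Lemma B.2, dropping the gradient terms for $k<K$:
$$\Delta_K+2\gamma H\|\nabla_2\mathcal R(W_K,\Phi_K)\|\le2L\Gamma e^{-\gamma K}+4H\bar\epsilon+\zeta+\sum_kw_k\chi_k.$$
The variables $\chi_k$ do not depend on $F^*$. It remains to bound their weighted sum.

*Disjoint batches.* Apply Lemma B.3 with confidence parameter $w_k\delta$ in stage $k$. We have $n_k\ge nw_k/2$ and $-\log(1-\gamma)\le2\gamma$. Hence
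$$\sum_kw_k\sqrt{\frac{\log(e/(w_k\delta))}{n_k}}\le\sqrt{\frac{2\gamma}n}\sum_{i\ge0}e^{-\gamma i/2}\sqrt{\log\frac e{\gamma\delta}+2\gamma i}\le C\sqrt{\frac{\log(1/(\gamma\delta))}{\gamma n}}$$
for an absolute constant $C$. This proves (7).

*Full sample.* Condition on all hidden weights. Enlarge $\mathcal F_k$ and $\mathcal F'_k$ by letting the matrices of the earlier stages range over $\mathcal A$. The enlarged classes do not depend on the data. They are bounded by a constant and are indexed by at most $CK$ bounded real parameters.

By Lemma B.1, each stage preserves the compact convex set $\{z:|Pz|\le\rho,\ |(I-P)z|\le\rho\}$. The pair $(z_N,\dot z_N)$ is a smooth function of the stage input, of $A$ and $\dot A$, and of the hidden weights. It is therefore Lipschitz on the relevant compact set, with the same constant in every stage.

It follows that the functions in the enlarged classes are $C^K$-Lipschitz in their parameters, uniformly in $(x,y)$. Thus $\log\mathcal N(\varepsilon)\le CK(K+\log(1/\varepsilon))$ for $\varepsilon\le1$. By (9) and a union bound, with probability at least $1-\delta$,
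$$\max_k\chi_k\le C\big(K+\sqrt{\log(1/\delta)}\big)/\sqrt n.\qquad∎$$

## Appendix C. Lower Bounds

**Proof of Theorem 3.5.** The Huber loss equals $(z-y)^2/2$ if $|z-y|\le1$ and $|z-y|-\frac12$ otherwise. Let $X$ be uniform on $\{\pm1\}$, and let $Y=(\Lambda+1)\sigma$ with $\sigma\in\{\pm1\}$. Then
$$l(z,Y)\ge\Lambda+\tfrac12-\sigma z,\qquad\text{with equality if }|z|\le\Lambda.\tag{14}$$

Every network built on $\Phi_0$ is constant in $x$. For constant $\Phi\ne0$, the class $\mathcal G(\Phi)$ is a rotation-invariant set of constant vectors. Since $\beta<1$, it contains $g$ with $\langle g,-v\rangle\ge\beta S(\Phi)|\mathbb Ev|$. So the $(\beta,\epsilon)$-weak learning condition holds whenever $\|v-\mathbb Ev\|\le\epsilon$. For Algorithm 1 with $r=1$, it holds at a fixed scale.

(a) Let $\alpha$ be the minimum in the statement. Under $\mu_\pm$, let $\sigma$ be independent of $X$ with mean $\pm\alpha$. Then $v$ is constant, so weak learning holds with $\epsilon=0$.

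By (14), if $\pm\mathbb E_XF(X)\le0$, then the risk of $F$ under $\mu_\pm$ exceeds that of the constant $\pm\Lambda$ by at least $\alpha\Lambda$. The Kullback–Leibler divergence between the two samples is
$$n\alpha\log\frac{1+\alpha}{1-\alpha}\le3n\alpha^2.$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-3n\alpha^2}\ge2\delta$. Apply this to the test given by the sign of $\mathbb E_X\widehat F(X)$.

(b) Let $\mathbb E[\sigma\mid X]=\epsilon X/\lambda_1$. The loss is $1$-Lipschitz, so at a constant state $|u-\mathbb Eu|\le\epsilon/\lambda_1$. Hence $\|v-\mathbb Ev\|\le\epsilon$. By (14), every constant predictor has risk at least $\Lambda+\frac12$, whereas $F^*(x)=\Lambda x$ has risk $\Lambda+\frac12-\Lambda\epsilon/\lambda_1$. ∎

## Appendix D. The Gradient-Greedy Bound

Constants in this section are independent of $T$, $n$ and $\delta$. We have $\eta_t\le c$ and $\tau:=1+\sum_{t\le T}\eta_t\le C\log^2T$.

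Let $\mathcal H$ be the set of all representations $\Phi_T$ obtainable with these learning rates and $\|A_t\|_{\rm op},\|B_t\|_{\rm op}\le\lambda_1$. Zero blocks are allowed, so $\mathcal H$ contains all intermediate representations. Its elements are bounded by $C\tau$. We cover $\mathcal H$ by the method of Kolmogorov and Tikhomirov (1959) for analytic functions.

**Lemma D.1.** *For $\varepsilon\le1$, the supremum-norm covering numbers of $\mathcal H$ satisfy*
$$\log\mathcal N(\varepsilon)\le C\tau^{D+1}\big(\tau+\log(1/\varepsilon)\big)^{D+1}.$$

*Proof.* Split the layers into at most $C\tau$ consecutive groups, each with total learning rate at most $2c$. Let $\varphi:\mathbb R^D\to\mathbb R^D$ be the map computed by one group.

For complex $s$ with $|\operatorname{Im}s|\le\pi/4$, we have $|\tanh s|\le1$ and $|\operatorname{Im}\tanh s|\le2|\operatorname{Im}s|$. As long as $\lambda_1|\operatorname{Im}z|\le\pi/4$, layer $t$ therefore multiplies $|\operatorname{Im}z|$ by at most $1+2\eta_t\lambda_1^2$. So $\varphi$ is holomorphic on the tube
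$$|\operatorname{Im}z|<h:=\frac\pi{4\lambda_1}e^{-4c\lambda_1^2},$$
and satisfies $|\varphi(z)-z|\le2c\lambda_1\sqrt p$ there.

Cover the real ball of radius $C\tau$ by $C\tau^D$ cubes of half-side $h/(4\sqrt D)$. At each centre, expand $\varphi(z)-z$ on the polydisc of radius $h/(2\sqrt D)$, rescaled to the unit polydisc. Cauchy's estimates bound all coefficients by $C$. Keep the terms of degree less than $m$ in each variable, and round their coefficients to multiples of $2^{-m}$. The error on the cube is at most $C2^{-m}$.

The group maps thus have a cover of radius $C2^{-m}$ on the ball, with log-cardinality at most $C\tau^Dm^{D+1}$. After doubling the radius, we may take the centres to be group maps themselves, so that all compositions stay in the ball.

Each group map is $e^{2c\lambda_1^2}$-Lipschitz on $\mathbb R^D$. Replacing every group map by its centre changes the output by at most $e^{C\tau}2^{-m}$. Take $m=\lceil C(\tau+\log(1/\varepsilon))\rceil$. ∎

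**Proof of Theorem 3.7.** Subtract $l(0,y)$ from the loss. This changes neither the algorithm nor the excess risk. Let $\xi$ be the largest deviation between empirical and population means over the functions
$$l(W^\top\Phi,y),\qquad\nabla_1l(W^\top\Phi,y)^\top W^\top\Phi,\qquad\nabla_1l(W^\top\Phi,y)^\top W^\top A\tanh(B\Phi),$$
where $\Phi\in\mathcal H$ and $W,A,B$ have operator norm at most $\lambda_1$. These functions are bounded by $C\tau$ and are $C\tau^2$-Lipschitz in $(\Phi,W,A,B)$. By Lemma D.1 and (9), with probability at least $1-\delta$,
$$\xi\le C\tau^{D+2}\sqrt{\log(e/\delta)/n}.$$

Put $H=\|F^*\|/\lambda_0$, $\widehat\Delta_t=\widehat{\mathcal R}(W_t,\Phi_t)-\mathcal R(F^*)$ and $v=\nabla_2\mathcal R(W_{t-1},\Phi_{t-1})$. Since $\mathcal W$ is open, the function $\alpha\mapsto\widehat{\mathcal R}(\alpha W_{t-1},\Phi_{t-1})$ has derivative zero at $\alpha=1$. Hence $\langle v,\Phi_{t-1}\rangle\le\xi$, and (2) gives
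$$\widehat\Delta_{t-1}\le2\xi+H\|v\|.$$
Compare $g_t$ with the block from Definition 2.1 and with the zero block. By smoothness and the optimality of $W_t$,
$$\widehat\Delta_t\le\widehat\Delta_{t-1}-\eta_t\beta S(\|v\|-\epsilon_t)_++\eta_t\xi+C\eta_t^2.$$

There is a constant $t_0\ge2$ such that $\eta_t\beta S\ge2H/t$ for all $t>t_0$. For these $t$,
$$\widehat\Delta_t\le\Big(1-\frac2t\Big)\widehat\Delta_{t-1}+\frac2t(H\epsilon_t+2\xi)+\eta_t\xi+C\eta_t^2.$$
Multiply by $t(t-1)$ and sum over $t_0<t\le T$. Since $\widehat\Delta_{t_0}\le C$, we obtain
$$\widehat\Delta_T\le\frac{2H}T\sum_{t\le T}\epsilon_t+C\xi\log T+C\frac{\log^2T}T.$$
For $2\le T\le t_0$, the same bound holds after enlarging $C$. Finally, $\mathcal R(W_T,\Phi_T)-\mathcal R(F^*)\le\widehat\Delta_T+\xi$. ∎

## Appendix E. Solving a Stage

**Proof of Proposition 3.8.** We follow the descent argument of Lacoste-Julien (2016). Differentiating (11) once more, for $\|\dot A\|_1\le1$, gives
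$$\max_j|\ddot z_j|\le4\lambda_1+\eta\big(4\lambda_1^2+\lambda_1\max_j|\ddot z_j|\big),$$
and so $|\ddot z_N|\le5\lambda_1$. For $A,A'\in\mathcal A$, the derivative of $s\mapsto J(A+s(A'-A))$ on $[0,1]$ is therefore Lipschitz with constant
$$(4M+5L)\lambda_1^2(2\eta)^2\le Q:=(L+M)\theta^2.$$

If (6) fails at $A$, then it fails for a minimizer $A'$ of $\mathrm DJ(A)[\cdot]$ over $\mathcal A$. This minimizer can be chosen with a single nonzero column. Move towards it with step $s=\min\{1,\gamma\zeta/Q\}$. Then $J$ decreases by at least $s\gamma\zeta/2$.

Since $|Z_A-\Psi|\le\eta$, the total decrease from $A=0$ is at most $L\lambda_1\eta=L\theta/64$. The number of steps is thus at most
$$\max\left\{\frac{L\Gamma}\zeta,\ \frac{32L(L+M)\Gamma^2\theta}{\zeta^2}\right\}.$$
The second term is at most $32(L+M)^2\Gamma^2/\zeta^2$. So is the first, unless it is less than $1$. As the number of steps is an integer, the claim follows. ∎
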